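\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\triangleq}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\post}{post}
\DeclareMathOperator{\Part}{Part}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\List}{List}

\title{Correctness Kernels versus Smallest Partitioning Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
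\maketitle

\begin{abstract}
The correctness kernel of Giacobazzi and Ranzato is the simplest abstraction
that has exactly the same best correct approximations as a given one. We ask
how much smaller an abstraction can be if it is also allowed to be \emph{more}
precise, and how much of this saving can be obtained efficiently. We consider
partitions of a finite state space and monotone semantic functions. If some
partition with $k$ blocks is at least as precise as the given one, then the
kernel yields at most $2^k-1$ blocks, and this is tight. For functions
presented by Horn rules, no polynomial-time algorithm guarantees even one block
fewer, for any $k\geq 2$, unless $\mathrm{P}=\mathrm{NP}$. For labelled
transition systems the kernel can be beaten: for every fixed $k$, a
polynomial-time algorithm returns at most $\theta(k)=c^{\,k+O(\sqrt k)}$
blocks, where $c=1.2334\ldots$ is an explicit algebraic number. Under the Rich
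2-to-1 Conjecture with perfect completeness, it is NP-hard to guarantee
$\theta(k)-1$ blocks, for every $k\geq 3$. Without that conjecture, the recent
4-to-1 games theorem of Fei, Minzer and Wang implies that $1.1^k$ blocks are
NP-hard to guarantee for large $k$.
\end{abstract}

\section{Introduction}

An abstraction often makes distinctions that the analysis never uses.
Giacobazzi and Ranzato~\cite{GR} showed that, for continuous semantic
functions, all of them can be discarded at once. Among the abstract domains
that induce the same best correct approximations as a given domain there is a
most abstract one, the \emph{correctness kernel}. In abstract model checking an
abstraction is a partition $P$ of the states, and the kernel yields the
partition $P_\cK$ that merges the blocks with equal abstract predecessors and
successors.

The kernel reproduces the approximate behavior exactly, including its
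imprecision. A user who wants fewer abstract states would equally accept a
partition that is \emph{at least as precise} as $P$, and this makes a
difference. Consider four states $1,2,3,4$, with $s\to s'$ when $s,s'$ both lie
in $\{1,2\}$ or both lie in $\{3,4\}$. For $P=\{[1],[2,3],[4]\}$ the abstract
successors are
\[
[1]\mapsto\{[1],[2,3]\},\qquad [2,3]\mapsto\{[1],[2,3],[4]\},\qquad
[4]\mapsto\{[2,3],[4]\}.
\]
They are all different, so the kernel merges nothing. However,
$Q=\{[1,2],[3,4]\}$ has fewer blocks and represents the transition relation
exactly. No simplification of $P$ can find $Q$, because the block $[2,3]$ has
to be split first.

Let $k$ be the least number of blocks of a partition that is at least as
precise as $P$. How large can $P_\cK$ be in terms of $k$, and can an efficient
algorithm do better? We study these questions for finite state spaces and
monotone semantic functions.

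The first answer is that $P_\cK$ has at most $2^k-1$ blocks, and that this
bound is attained (Section~\ref{sec:size}). Thus the kernel is an approximation
algorithm for the smallest abstraction, with an exponential guarantee. Weak as
it looks, this guarantee is in general the best possible. For a single function
presented by Horn rules and any $k\geq2$, it is NP-hard to tell whether $k$
blocks suffice or all the $2^k-1$ blocks of the kernel are needed
(Section~\ref{sec:rules}).

For transition systems the answer is different. For each fixed $k$ we give a
polynomial-time algorithm, based on linear programming, that splits and
regroups the blocks of the kernel into at most $\theta(k)$ blocks with no loss
of precision (Section~\ref{sec:alg}). Here $\theta(k)$ is a covering number of
the probability simplex. For example $\theta(4)=5$, while the kernel may have
$15$ blocks. In Section~\ref{sec:growth} we determine its growth rate:
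\[
c^k-1<\theta(k)\leq c^k e^{O(\sqrt k)},\qquad
c=\tfrac12\big(y+\tfrac1y\big)=1.2334\ldots,
\]
where $y$ is the largest real root of $3y^4-6y^3+1$.

Finally, Section~\ref{sec:hard} gives lower bounds for labelled transition
systems, with a number of labels that depends on $k$. Using the 4-to-1 games
theorem in the recent preprint~\cite{FMW}, we show that it is NP-hard to
guarantee $1.1^k$ blocks for large $k$. Under the Rich 2-to-1 Conjecture with
perfect completeness~\cite{BKM}, it is NP-hard to guarantee $\theta(k)-1$
blocks for any $k\geq3$, so that our algorithm is exactly optimal. For systems
with a single label our lower bound is only superpolynomial.

\section{Smallest Abstractions}

\subsection{Background}

\paragraph{Partitioning Abstractions.}
Throughout, $\Sigma$ is a finite nonempty set of states, $F$ is a set of
monotone functions on $\wp(\Sigma)$, and $[k]\ud\{1,\dots,k\}$. For a partition
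$P\in\Part(\Sigma)$, we write $P(s)$ for the block of $s$ and $\mu_P(X)$ for
the union of the blocks that meet $X$. We write $P\preceq Q$ when $P$ refines
$Q$. An abstract domain $A$ is identified with a closure operator $\mu_A$ on
$\wp(\Sigma)$, or with its image~\cite{CC}, and $\mu_P$ is such an operator.
The best correct approximation (b.c.a.) of $f$ in $A$, viewed as a function on
$\wp(\Sigma)$, is
\[ f^A\ud\mu_A\circ f\circ\mu_A . \]
Functions are ordered pointwise by $\sqsubseteq$. The notation
$F^Q\sqsubseteq F^P$ means that $f^Q\sqsubseteq f^P$ for all $f\in F$, and
likewise for equality. Since $f$ is monotone, passing to a more abstract domain
can only increase its b.c.a.

\paragraph{Correctness Kernels.}
Monotone functions on a finite lattice are continuous. Hence, by
\cite[Theorem~3.3]{GR}, there is a most abstract domain $K$ with $F^K=F^P$, the
correctness kernel of $P$. The partition $P_\cK$ puts two states in one block
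when they belong to the same members of $K$. We use the following property:
\begin{equation}\label{eq:kernel}
P_\cK\text{ is the coarsest partition $Q$ such that }F^Q=F^P.
\end{equation}
Indeed, if $F^Q=F^P$ then every member of $K$ is a union of blocks of $Q$, so
$Q\preceq P_\cK$. In particular $P\preceq P_\cK$. Since every member of $K$ is
also a union of blocks of $P_\cK$, we get
$F^P\sqsubseteq F^{P_\cK}\sqsubseteq F^K=F^P$.

\paragraph{Transition Systems.}
A labelled transition system has finitely many relations $\to_\ell$ on
$\Sigma$, for instance one for each statement of a program. The set $F$ then
consists of their functions $\pre_\ell$ and $\post_\ell$. For blocks $B,B'$ we
write $B\to_\ell B'$ when $s\to_\ell s'$ for some $s\in B$ and $s'\in B'$. We
have $\post_\ell^P(X)=\{s'\mid \exists s\in X.\ P(s)\to_\ell P(s')\}$, and
symmetrically for $\pre_\ell$. Therefore $F^Q\sqsubseteq F^P$ holds if and only
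if
\begin{equation}\label{eq:lts}
Q(s)\to_\ell Q(s')\ \Longrightarrow\ P(s)\to_\ell P(s')
\qquad\text{for all }\ell\text{ and all }s,s'\in\Sigma .
\end{equation}
In complexity statements, states, transitions and partitions are listed
explicitly.

\subsection{The Problem}

We replace the equality in \eqref{eq:kernel} by an inequality.

\begin{definition}
A partition $Q$ is \emph{at least as precise} as $P$ when
$F^Q\sqsubseteq F^P$. We define
\[ \opt(P)\ud\min\{\,|Q|\ \mid\ Q\in\Part(\Sigma),\ F^Q\sqsubseteq F^P\}. \]
For $m>k$, $\Gap(k,m)$ is the problem of distinguishing, given $F$ and $P$, the
case $\opt(P)\leq k$ from the case $\opt(P)\geq m$.
\end{definition}

Consider an analysis built from the b.c.a.'s by composition, union,
intersection and fixpoints. By monotonicity, its result for such a $Q$ is
contained in its result for $P$. One may also require that a union $I$ of
blocks of $P$, such as the initial or the error states, remains a union of
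blocks of $Q$. By \eqref{eq:lts}, it suffices to add the relation $I\times I$
under a new label.

If $P\preceq Q$ and $Q$ is at least as precise as $P$, then $F^Q=F^P$. So the
kernel is optimal among the simplifications of $P$, and any gain has to come
from splitting blocks.

\section{The Size of Correctness Kernels}\label{sec:size}

A more precise partition $Q$ need not refine $P_\cK$. It nevertheless limits
the distinctions that $P_\cK$ can make.

\begin{lemma}\label{lem:trace}
Let $F^Q\sqsubseteq F^P$. Two blocks of $P$ that meet the same blocks of $Q$
are merged in $P_\cK$.
\end{lemma}
\begin{proof}
Let $P'$ be obtained from $P$ by merging all the blocks that meet the same
blocks of $Q$. By construction $\mu_Q\mu_{P'}=\mu_Q\mu_P$ and
$\mu_{P'}\mu_Q=\mu_P\mu_Q$. For $f\in F$ we have
$f\sqsubseteq f^Q\sqsubseteq f^P$, so
\[
f^{P'}\sqsubseteq\mu_{P'}\mu_Q f\mu_Q\mu_{P'}
=\mu_P f^Q\mu_P\sqsubseteq\mu_P f^P\mu_P=f^P .
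\]
Also $f^P\sqsubseteq f^{P'}$, because $P\preceq P'$. Hence $P'\preceq P_\cK$ by
\eqref{eq:kernel}.
\end{proof}

\begin{theorem}\label{thm:size}
For every $F$ and $P$, $|P_\cK|\leq 2^{\opt(P)}-1$. For every $k\geq1$ there
are a transition system with one label and a partition $P$ such that
$\opt(P)=k$ and $|P_\cK|=2^k-1$.
\end{theorem}
\begin{proof}
Each block of $P$ meets a nonempty set of blocks of an optimal $Q$, so the
bound follows from Lemma~\ref{lem:trace}. For the second claim, take the states
\[ \Sigma_k\ud\{(S,i)\mid i\in S\subseteq[k]\}, \]
with $(S,i)\to(T,j)$ if and only if $i=j$. Let $P$ group the states by their
first component. The block of $S$ has a transition to the block of $\{i\}$
exactly when $i\in S$. So distinct blocks have distinct abstract successors,
and $P_\cK=P$ has $2^k-1$ blocks. Grouping by the second component gives $k$
blocks and satisfies \eqref{eq:lts}. Thus $\opt(P)\leq k$, and the first claim
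gives equality.
\end{proof}

The states of $\Sigma_k$ reappear in our reductions, where we call them
\emph{anchors}.

\section{Optimality of Correctness Kernels for Monotone Functions}
\label{sec:rules}

A \emph{Horn rule} is a pair $(Z,s)$ with premises $Z\subseteq\Sigma$ and
conclusion $s\in\Sigma$. A list of rules presents the function
\[ f(X)=\{s\mid (Z,s)\text{ is a rule and }Z\subseteq X\}. \]
Every monotone function has such a presentation. Rules with one premise give
successor functions.

The partition $P_\cK$ can be computed from the rules in polynomial time. By
\eqref{eq:kernel}, two blocks are merged in $P_\cK$ exactly when the partition
$Q$ that merges only these two satisfies $F^Q\sqsubseteq F^P$. To test this,
take each rule $(Z,s)$ of each $f$ and each minimal union $X$ of blocks of $P$
with $Z\subseteq\mu_Q(X)$, and check that $Q(s)\subseteq f^P(X)$. There are at
most two such sets $X$ for each rule.

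We show that the guarantee of Theorem~\ref{thm:size} cannot be improved. We use
the following result of Guruswami and Lee~\cite{GL}. For all constants
$k,m\geq2$, it is NP-hard to distinguish the following two cases for a
$2k$-uniform hypergraph:
\begin{itemize}
\item[(yes)] some $k$-coloring of the vertices shows all $k$ colors on every
edge;
\item[(no)] every $m$-coloring of the vertices has a monochromatic edge.
\end{itemize}

\begin{theorem}\label{thm:rules}
For every $k\geq2$, $\Gap(k,2^k-1)$ is NP-hard for a single function presented
by Horn rules with fewer than $3k$ premises, even when $P=P_\cK$ and
$|P|=2^k-1$.
\end{theorem}
\begin{proof}
Let $(V,E)$ be a hypergraph as above, with $m=2^k-2$. The states are the
anchors $(S,i)$ and, disjoint from them, the pairs $(S,v)$ with
$\varnothing\neq S\subseteq[k]$ and $v\in V$. We call $S$ the \emph{palette} of
the state, and we let $P$ group the states by palette. We write $L(X)$ for the
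union of the palettes of the states in $X$, and we put
$N_S\ud\{(\{i\},i)\mid i\in[k]\smallsetminus S\}$. A \emph{trigger} is a set of
one of the forms
\[
\{(S_1,1),\dots,(S_k,k)\}\quad(i\in S_i\text{ for all }i),\qquad\qquad
(\{S\}\times e)\cup N_S\quad(S\neq\varnothing,\ e\in E).
\]
Let $f(X)=\Sigma$ if $X$ contains a trigger, and $f(X)=\varnothing$ otherwise.
For fixed $k$ this takes polynomially many rules, each with fewer than $3k$
premises.

Every trigger $Z$ has $L(Z)=[k]$, and $L(\mu_P(X))=L(X)$. Conversely, if
$L(X)=[k]$ then $\mu_P(X)$ contains a trigger of the first form. Hence
\begin{equation}\label{eq:fire}
f^P(X)=\Sigma\ \text{ if }L(X)=[k],\qquad f^P(X)=\varnothing\ \text{ otherwise.}
\end{equation}
In particular, $f^P(\{s\}\cup N_{\{i\}})$ tells whether $i$ is in the palette
of $s$. So no two blocks can be merged without changing the b.c.a., and
$P_\cK=P$.

\medskip\noindent
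(yes) Let $\chi:V\to[k]$ be the coloring, and fix surjections
$\rho_S:[k]\to S$. Give the anchor $(S,i)$ the color $i$, give $(S,v)$ the
color $\rho_S(\chi(v))$, and let $Q$ group the states by color. Every trigger
shows all $k$ colors. So if $\mu_Q(X)$ contains a trigger then $X$ shows all
$k$ colors. The color of a state lies in its palette, and hence $L(X)=[k]$. By
\eqref{eq:fire}, $f^Q\sqsubseteq f^P$, and $\opt(P)\leq k$.

\medskip\noindent
(no) Suppose that $f^Q\sqsubseteq f^P$ and $|Q|\leq2^k-2$. For each nonempty
$S$, the coloring $v\mapsto Q((S,v))$ has a monochromatic edge $e$. Let
$D_S\in Q$ be the block that contains $\{S\}\times e$. If $s\in D_S$ has
palette $T$, then $\mu_Q(\{s\}\cup N_S)$ contains a trigger. By
\eqref{eq:fire}, $T\cup([k]\smallsetminus S)=[k]$, that is, $S\subseteq T$.
Since $S$ itself occurs in $D_S$, it is the least palette occurring in $D_S$.
The $2^k-1$ blocks $D_S$ are therefore distinct, a contradiction.
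\end{proof}

\section{Beyond Correctness Kernels in Abstract Model Checking}\label{sec:alg}

The proof above uses rules with many premises. A transition relates only two
states, and this allows a rounding argument.

\paragraph{Covers.}
For a vector $x\in[0,\infty)^k$ and $T\subseteq[k]$, let
$x(T)\ud\sum_{i\in T}x_i$ and $\supp x\ud\{i\mid x_i>0\}$. A
\emph{distribution} is such a vector $p$ with $p([k])=1$.

\begin{definition}
Let $0<\alpha\leq\frac12$. A family $\cX\subseteq\wp([k])$
\emph{$\alpha$-covers} a distribution $p$ when
\[ \supp p\in\cX\qquad\text{and}\qquad p(T)\geq\alpha\ \text{ for all }T\in\cX. \]
We denote by $\theta_\alpha(k)$ the least number of families such that every
distribution on $[k]$ is $\alpha$-covered by one of them. We put
$\theta(k)\ud\theta_{1/2}(k)$.
\end{definition}

\begin{example}\label{ex:small}
The families $\{S\}$ show that $\theta(k)\leq2^k-1$. For $k\geq3$ we have
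$\theta(k)\geq k+1$. Indeed, the $k$ point masses need $k$ different families,
each containing a singleton, and none of these $\frac12$-covers the uniform
distribution. For $k\in\{3,4\}$ equality holds. The family $\{T\mid i\in T\}$
covers every $p$ with $p_i\geq\frac12$, and $\{T\mid |T|\geq3\}$ covers all the
remaining distributions.
\end{example}

\paragraph{A Linear Program.}
Fix a labelled transition system, a partition $P$ and a map $L:P\to\wp([k])$.
The set $L(B)$ is a guess of the blocks of an optimal partition that meet $B$.
The program $\mathrm{LP}(L)$ asks for a distribution $p_s$ on $[k]$ for each
state $s$, subject to
\begin{align}
p_s(L(P(s)))&=1 &&\text{for all }s\in\Sigma,\label{eq:lp1}\\
p_s(L(B))+p_{s'}(L(B'))&\leq1
&&\text{whenever }s\to_\ell s',\ B,B'\in P\text{ and }B\not\to_\ell B'.
\label{eq:lp2}
\end{align}
A solution is \emph{tie-free} when $p_s(T)\neq\frac12$ for all $s\in\Sigma$ and
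$T\subseteq[k]$.

\begin{lemma}\label{lem:round}
Let $(p_s)$ be a tie-free solution of $\mathrm{LP}(L)$. Assign to each state
$s$ a family that $\frac12$-covers $p_s$, and let $Q$ group the states by their
family. Then $Q$ is at least as precise as $P$.
\end{lemma}
\begin{proof}
If $Q(r)=Q(s)$ then $\supp p_r$ belongs to a family that covers $p_s$. By
\eqref{eq:lp1} and tie-freeness,
\[ p_s(L(P(r)))\geq p_s(\supp p_r)>\tfrac12 . \]
Now let $Q(r)\to_\ell Q(r')$, say $s\to_\ell s'$ with $s\in Q(r)$ and
$s'\in Q(r')$. Then $p_s(L(P(r)))+p_{s'}(L(P(r')))>1$. By \eqref{eq:lp2},
$P(r)\to_\ell P(r')$, which proves \eqref{eq:lts}.
\end{proof}

\begin{theorem}\label{thm:alg}
There are an algorithm and a computable function $g$ with the following
property. Given a labelled transition system of size $N$, a partition $P$ and
an integer $k\geq\opt(P)$, the algorithm returns in time $g(k)N^{O(1)}$ a
partition that is at least as precise as $P$ and has at most $\theta(k)$
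blocks.
\end{theorem}
\begin{proof}
Replace $P$ by $P_\cK$. This leaves the b.c.a.'s unchanged, and now
$|P|<2^k$ by Theorem~\ref{thm:size}. So there are fewer than $2^{k2^k}$ maps
$L$, and we try all of them.

One of them admits a tie-free solution. Let $D_1,D_2,\dots$ be the blocks of an
optimal partition. Put $L(B)=\{i\mid D_i\cap B\neq\varnothing\}$, and let $p_s$
be the point mass at $i$ for $s\in D_i$. Then \eqref{eq:lp1} holds. Suppose
that both terms of \eqref{eq:lp2} equal $1$, with $s\in D_i$ and $s'\in D_j$.
Then $D_i\to_\ell D_j$, $D_i$ meets $B$ and $D_j$ meets $B'$. By
\eqref{eq:lts} we get $B\to_\ell B'$, which is excluded.

For a given $L$, a tie-free solution can be found by linear programming when
there is one. There are $M=2^k|\Sigma|$ hyperplanes $p_s(T)=\frac12$ to avoid.
By maximizing and minimizing $p_s(T)$ we find, for each $j\leq M$, a rational
solution $z_j$ outside the $j$-th hyperplane. If this fails for some $j$, we
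discard $L$. For a positive integer $w$, the point
$\sum_jw^jz_j/\sum_jw^j$ is a solution. It lies on a given hyperplane only if
$w$ is a root of a nonzero polynomial of degree at most $M$. Hence some
$w\leq M^2+1$ gives a tie-free solution.

Finally, we apply Lemma~\ref{lem:round} with an optimal collection of
$\theta(k)$ families. Such a collection is computable from $k$, because the
covering condition is a sentence of linear real arithmetic.
\end{proof}

\begin{remark}
The correctness kernel is an essential first step of this algorithm. It bounds
the number of guesses $L$ by a function of $k$ alone.
\end{remark}

\section{The Growth Rate of Covers}\label{sec:growth}

Let $y=1.95541\ldots$ be the largest real root of $3y^4-6y^3+1$, and let
\[ z\ud y^2,\qquad t_0\ud\ln z,\qquad c\ud\tfrac12\big(y+\tfrac1y\big). \]
We bound $\theta(k)$ from below by a volume argument and from above by a random
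construction. Each argument rests on a measure on $[0,\infty)$, and $y$ is
chosen so that the two bounds meet.

\subsection{The Lower Bound}

Let $\nu$ be the probability measure on $[0,\infty)$ with mass
$\nu_0\ud z/(1+z)$ at $0$ and with tails
\[
\nu((t,\infty))=\frac1{1+z}\quad(0\leq t<t_0),\qquad\qquad
\nu((t,\infty))=\nu_0e^{-2t}\quad(t\geq t_0).
\]
It satisfies
\begin{equation}\label{eq:nu}
\nu_0e^{-t}+\int_{w>0}e^{\min(w,t)}\,d\nu(w)\leq1\qquad\text{for all }t\geq0.
\end{equation}
Indeed, on $[0,t_0]$ the left side equals $(ze^{-t}+e^t)/(1+z)$, which is
convex and equals $1$ at both ends. For $t>t_0$ its derivative is
$-\nu_0e^{-t}+e^t\nu((t,\infty))=0$.

The next lemma extends \eqref{eq:nu} to all dimensions. For
$h:\wp([k])\to\mathbb{R}$ and $x\in[0,\infty)^k$, let
\[ h^*(x)\ud\min_{T\subseteq[k]}\big(x(T)+h(T)\big). \]

\begin{lemma}\label{lem:tensor}
For every $h:\wp([k])\to\mathbb{R}$ we have
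$\int e^{h^*(x)-h(\supp x)}\,d\nu^k(x)\leq1$.
\end{lemma}
\begin{proof}
We prove a stronger claim by induction on $k$: one can attach a real number
$\Phi_k(h)$ to every $h$ so that, for all $h,g:\wp([k])\to\mathbb{R}$,
\begin{equation}\label{eq:phi}
\int e^{h^*(x)-g(\supp x)}\,d\nu^k(x)\leq e^{\Phi_k(h)-\Phi_k(g)} .
\end{equation}
The lemma is the case $g=h$. For $k=0$, take $\Phi_0(h)=h(\varnothing)$.

For $k>0$, define $h_0(T)=h(T)$ and $h_1(T)=h(T\cup\{k\})$ for
$T\subseteq[k-1]$. Put
\[
a_j=\Phi_{k-1}(h_j),\qquad a=\min(a_0,a_1),\qquad t=a_0-a\geq0,\qquad
\Phi_k(h)\ud a-\nu_0e^{-t}.
\]
Let $g_j,b_j,b,t'$ be the corresponding objects for $g$. Write $x=(x',w)$,
where $w$ is the last coordinate. Then
$h^*(x)=\min(h_0^*(x'),\,w+h_1^*(x'))$. Moreover, $g(\supp x)$ equals
$g_0(\supp x')$ if $w=0$, and $g_1(\supp x')$ if $w>0$.

Fix $w$ and integrate over $x'$. The integral of a minimum is at most the
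minimum of the integrals. So, by induction, the result is at most
\[
e^{\min(a_0,a_1)-b_0}=e^{a-b}e^{-t'}\quad(w=0),\qquad\qquad
e^{\min(a_0,w+a_1)-b_1}\leq e^{a-b}e^{\min(w,t)}\quad(w>0).
\]
The last step uses $\min(a_0,w+a_1)=a+\min(w,t)$ and $b_1\geq b$. Now integrate
over $w$ and apply \eqref{eq:nu}. The left side of \eqref{eq:phi} is at most
\[
e^{a-b}\big(1+\nu_0e^{-t'}-\nu_0e^{-t}\big)
\leq\exp\big(a-b+\nu_0e^{-t'}-\nu_0e^{-t}\big)=e^{\Phi_k(h)-\Phi_k(g)}.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
For $0<\alpha\leq\frac12$ and $k\geq1$ we have $\theta_\alpha(k)>c_\alpha^k-1$,
where
\[
c_\alpha\ud\int e^{\alpha w}\,d\nu(w)
=\frac{z+z^\alpha+\frac{\alpha}{2-\alpha}z^{\alpha-1}}{1+z}.
\]
\end{lemma}
\begin{proof}
The formula follows from
$c_\alpha=1+\int_0^\infty\alpha e^{\alpha t}\nu((t,\infty))\,dt$.

For a family $\cX$, let $\Omega_\cX$ be the Borel set of the vectors $x\neq0$
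such that $\cX$ $\alpha$-covers $x/x([k])$. Let $h$ be $0$ on $\cX$ and $M>0$
elsewhere. For $x\in\Omega_\cX$ we have $h(\supp x)=0$ and
$h^*(x)\geq\min(\alpha x([k]),M)$. Applying Lemma~\ref{lem:tensor} and letting
$M\to\infty$, we obtain
\[ \int_{\Omega_\cX}e^{\alpha x([k])}\,d\nu^k(x)\leq1 . \]
The same integral over all $x\neq0$ equals $c_\alpha^k-\nu_0^k$. So at least
this many sets $\Omega_\cX$ are needed to exhaust the nonzero vectors.
\end{proof}

\subsection{The Upper Bound}

Let $\omega$ be the measure on $[0,\infty)$ with mass $y/2$ at $0$ and density
$\frac14e^{-t/2}$ on $(t_0,\infty)$. Its total mass is $c$. Define
\[ u(0,t)\ud-t,\qquad\qquad u(w,t)\ud\min(w,t)-w/2\quad(w>0), \]
and let $Z(w)\ud\int e^{u(w,t)}\,d\omega(t)$. Then $Z(w)\geq1$ for all
$w\geq0$, because
\begin{align*}
Z(0)&=\tfrac y2+\tfrac1{6y^3}=1
&&\text{by the choice of $y$},\\
Z(w)&=\tfrac y2e^{-w/2}+\tfrac1{2y}e^{w/2}\geq1
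&&\text{for }0<w\leq t_0,\\
Z(w)&=\tfrac y2e^{-w/2}+\tfrac14\textstyle\int_{t_0}^\infty e^{-|t-w|/2}\,dt=1
&&\text{for }w>t_0 .
\end{align*}
For $t\in[0,\infty)^k$ and an integer $\tau$, we consider the family
\[ \cX_{t,\tau}\ud\{T\subseteq[k]\mid t([k]\smallsetminus T)\leq\tau\}. \]

\begin{lemma}\label{lem:upper}
Let $p$ be a distribution on $[k]$, and let $t_1,\dots,t_k$ be independent with
law $\omega/c$. With probability at least
$\eta\ud\frac12c^{-k}e^{-16\sqrt k-1}$, one of the families $\cX_{t,\tau}$ with
$0\leq\tau\leq16k$ $\frac12$-covers $p$.
\end{lemma}
\begin{proof}
Let $\omega_w$ be the probability measure with density $e^{u(w,\cdot)}/Z(w)$
with respect to $\omega$. For a real $t$ with law $\omega_w$, consider
$\Delta=w/2-u(w,t)\geq0$. We claim that
\[ \Pr[\Delta>r]\leq2e^{-r/2}\qquad\text{for all }r\geq0 . \]
If $w=0$ then $\Delta=t$, and the probability is at most $\frac16e^{-3r/2}$. If
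$w>0$ then $\Delta>r$ means $t<w-r$. This requires $r<w$, and it has
probability at most
$\frac y2e^{-w/2}+\frac14\int_{-\infty}^{w-r}e^{(t-w)/2}\,dt\leq2e^{-r/2}$. The
claim gives $\E\Delta\leq4$ and $\E\Delta^2\leq16$, uniformly in $w$.

Let $O=[k]\smallsetminus\supp p$. For $\lambda>0$, put
\[
U\ud\sum_iu(\lambda p_i,t_i)=\sum_i\min(\lambda p_i,t_i)-\frac\lambda2-t(O).
\]
First let $t$ have the tilted law $\prod_i\omega_{\lambda p_i}$. Then $U$ has
variance at most $16k$. Its mean lies in $[\lambda/2-4k,\lambda/2]$ and is
continuous in $\lambda>0$. So we can fix $\lambda$ such that
$\E U=8\sqrt k+1$. Also $\E\,t(O)\leq4k$. By the inequalities of Chebyshev and
Markov, the event
\[ G:\qquad 1<U<16\sqrt k+1\quad\text{and}\quad t(O)\leq16k \]
has tilted probability at least $\frac12$. The density of $(\omega/c)^k$ with
respect to the tilted law is
$c^{-k}e^{-U}\prod_iZ(\lambda p_i)\geq c^{-k}e^{-U}$. Hence $G$ has probability
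at least $\eta$ under $(\omega/c)^k$.

Suppose that $G$ holds, and let $\tau=\lceil t(O)\rceil\leq16k$. Then
$\supp p\in\cX_{t,\tau}$. For every $T\in\cX_{t,\tau}$,
\[
\lambda p(T)\geq\sum_{i\in T}\min(\lambda p_i,t_i)
\geq\sum_{i\in[k]}\min(\lambda p_i,t_i)-\tau
=\frac\lambda2+U+t(O)-\tau>\frac\lambda2 . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:growth}
$c^k-1<\theta(k)\leq c^ke^{O(\sqrt k)}$.
\end{theorem}
\begin{proof}
We have $c_{1/2}=(y^2+y+\frac1{3y})/(1+y^2)$. This equals $c=(1+y^2)/(2y)$,
because $3y^4-6y^3+1=0$. So Lemma~\ref{lem:lower} gives the lower bound.

Whether a family $\frac12$-covers $p$ depends only on the \emph{type} of $p$,
which consists of $\supp p$ and $\{T\mid p(T)\geq\frac12\}$. Halfspaces of
$\mathbb{R}^k$ have VC dimension $k+1$, so they cut at most $(2^k+1)^{k+1}$
subsets out of $\{0,1\}^k$. Hence there are $2^{O(k^2)}$ types. Draw $M$
independent vectors $t$ as in Lemma~\ref{lem:upper}. A given type remains
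uncovered with probability at most $e^{-\eta M}$. Thus, for some
$M=O(k^2/\eta)$, all the types are covered with positive probability. Therefore
$\theta(k)\leq(16k+1)M=O(k^3c^ke^{16\sqrt k})$.
\end{proof}

\section{Lower Bounds for Transition Systems}\label{sec:hard}

\subsection{From Small Abstractions to Short Lists}

A \emph{constraint system} over $[n]$ has a set of variables and a set of
constraints $(u,v,C)$, where $u,v$ are variables, possibly equal, and
$\varnothing\neq C\subseteq[n]^2$. An assignment of lists
$\Lambda_v\subseteq[n]$ to the variables is \emph{consistent} when
$C\cap(\Lambda_u\times\Lambda_v)\neq\varnothing$ for every constraint. For
$n>1/\alpha$, let $\List(n,\alpha)$ be the problem of distinguishing the
following two cases:
\begin{itemize}
\item[(yes)] the system is satisfiable, that is, it has consistent lists of
size $1$;
\item[(no)] it has no consistent lists that all have size less than $\alpha n$.
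\end{itemize}

\begin{lemma}\label{lem:red}
Let $0<\alpha\leq\frac12$ and $\theta_\alpha(k)>k$. For all sufficiently large
$n$, $\List(n,\alpha)$ reduces in polynomial time to
$\Gap(k,\theta_\alpha(k))$ for transition systems with $2^{k^2}$ labels.
\end{lemma}
\begin{proof}
A map $x:[n]\to[k]$ defines the distribution $i\mapsto|x^{-1}(i)|/n$, whose
support is $\img x$. Any collection of fewer than $\theta_\alpha(k)$ families
leaves some distribution $p$ uncovered. It also leaves uncovered every
distribution that has the same support and is close enough to $p$. There are
finitely many such collections. So, for all large $n$, each of them leaves
uncovered the distribution of some map $x:[n]\to[k]$. Fix such an $n$.

Given a constraint system, the states are the anchors $(S,i)$, with palette
$S$, and the pairs $(v,x)$, with palette $\img x$, where $v$ is a variable and
$x:[n]\to[k]$. Let $B_S$ be the set of the states with palette $S$, and let $P$
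consist of these sets. There is one label for each $H\subseteq[k]^2$, with the
following transitions:
\begin{itemize}
\item $(S,i)\to_H(T,j)$ when $(i,j)\in H$;
\item $(u,x)\to_H(v,x')$ when some constraint $(u,v,C)$ has
$(x(a),x'(b))\in H$ for all $(a,b)\in C$.
\end{itemize}
Since the relations $C$ are nonempty,
\begin{equation}\label{eq:abs}
B_S\to_HB_T\iff H\cap(S\times T)\neq\varnothing .
\end{equation}

\noindent
(yes) Let $v\mapsto a_v$ satisfy all the constraints. Give $(S,i)$ the color
$i$, give $(v,x)$ the color $x(a_v)$, and let $Q$ group the states by color.
The two ends of an $H$-transition have a pair of colors in $H$, and the color
of a state lies in its palette. So \eqref{eq:abs} gives \eqref{eq:lts}, and
$\opt(P)\leq k$.

\medskip\noindent
(no) Suppose that $Q$ is at least as precise as $P$ and that
$|Q|<\theta_\alpha(k)$. For $D\in Q$, let $\cX_D$ be the family of the palettes
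that occur in $D$. Choose a map $x$ whose distribution is $\alpha$-covered by
no $\cX_D$. For a variable $v$, let $D_v=Q((v,x))$. Since
$\img x\in\cX_{D_v}$, there is $T_v\in\cX_{D_v}$ such that
$\Lambda_v\ud x^{-1}(T_v)$ has size less than $\alpha n$.

Let $(u,v,C)$ be a constraint, and let $H=\{(x(a),x(b))\mid(a,b)\in C\}$. Then
$D_u\to_HD_v$. The block $D_u$ meets $B_{T_u}$ and $D_v$ meets $B_{T_v}$, so
$B_{T_u}\to_HB_{T_v}$ by \eqref{eq:lts}. By \eqref{eq:abs}, $C$ meets
$\Lambda_u\times\Lambda_v$. Thus the lists are consistent, a contradiction.
\end{proof}

\subsection{Hardness of Short Lists}

\paragraph{Games.}
A \emph{$d$-to-1 game} is a bipartite multigraph $(U,V,E)$, possibly weighted,
with a finite alphabet $A_w$ for each vertex $w$. Each edge $(u,v)$ carries a
map $\pi:A_u\to A_v$ under which every element has at most $d$ preimages. The
\emph{value} of the game is the largest fraction of edges with $\pi(a_u)=a_v$,
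over all choices of $a_w\in A_w$. Consider the following statement.
\begin{itemize}
\item[$(\mathrm H_d)$] For every $\varepsilon>0$ there is $R$ such that, for
$d$-to-1 games with alphabets of size at most $R$, it is NP-hard to distinguish
value $1$ from value at most $\varepsilon$.
\end{itemize}
Fei, Minzer and Wang \cite[Theorem~1.6]{FMW} prove $(\mathrm H_4)$, and
$(\mathrm H_2)$ is the main result of~\cite{OAI}. Both works are recent
preprints.

\paragraph{Juntas.}
A \emph{$q$-random} subset of a finite set contains each element independently
with probability $q$. We write $\Pr_q$ for its law. For an upward closed family
$\cU$, $\Pr_q[\cU]$ is nondecreasing in $q$, and by Russo's formula its
derivative is the total influence of $\cU$. Friedgut's theorem~\cite{Fri} then
reads as follows (see also~\cite{DS}). Let $0<\alpha<\beta<1$ and
$K,\delta>0$. There is $N$ such that, whenever $q\in[\alpha,\beta]$ and
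$\frac{d}{dq}\Pr_q[\cU]\leq K$, some family $\mathcal G$ that depends on at
most $N$ elements has $\Pr_q[\cU\bigtriangleup\mathcal G]\leq\delta$.

\medskip
The next proof adapts the cores and extended cores of Dinur and
Safra~\cite{DS}.

\begin{lemma}\label{lem:dto1}
Assume $(\mathrm H_d)$, and let $0<\alpha\leq\frac12$ satisfy
$\alpha<(1-\alpha)^d$. Then $\List(n,\alpha)$ is NP-hard for every
$n>1/\alpha$.
\end{lemma}
\begin{proof}
Given a game, take a variable $(w,x)$ for each vertex $w$ and each map
$x:A_w\to[n]$. For each edge $(u,v)$ with map $\pi$, constrain every pair
$(u,x),(v,x')$ by the relation $\{(x(a),x'(\pi(a)))\mid a\in A_u\}$. If the
choice $(a_w)$ satisfies all the edges, then $(w,x)\mapsto x(a_w)$ satisfies
all the constraints.

Now suppose that there are consistent lists $\Lambda_{w,x}$ of size less than
$\alpha n$. We bound the value of the game from below by a positive constant
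that depends only on $n,\alpha,d$. This suffices, by $(\mathrm H_d)$.

Let $\cU_w\subseteq\wp(A_w)$ be the upward closure of the sets
$x^{-1}(\Lambda_{w,x})$. By consistency, for every edge $(u,v)$,
\begin{equation}\label{eq:cross}
\pi(X)\cap Y\neq\varnothing\qquad\text{for all }X\in\cU_u\text{ and }Y\in\cU_v.
\end{equation}
Some list $\Lambda$ is assigned to at least a fraction $2^{-n}$ of the maps
$x:A_w\to[n]$. For a uniformly random $x$, the set $x^{-1}(\Lambda)$ is
$(|\Lambda|/n)$-random. Hence $\Pr_q[\cU_w]\geq2^{-n}$ for all $q\geq\alpha$.
Fix $\beta\in(\alpha,1)$ with $\beta\leq(1-\beta)^d$.

\medskip\noindent
\emph{Cores.} For some $q\in[\alpha,\beta]$, the derivative of $\Pr_q[\cU_w]$
is at most $1/(\beta-\alpha)$. Apply Friedgut's theorem with
$\delta=2^{-n}/8$. It gives a family $\mathcal G$ that depends on a set $J_w$
of at most $N$ elements, and $\Pr_q[\cU_w\mid\mathcal G]\geq\frac67$. So some
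value of $X\cap J_w$ gives $\cU_w$ conditional probability at least $\frac67$.
By monotonicity, the event $\mathcal E_w$ that $X\cup J_w\in\cU_w$ satisfies
$\Pr_\beta[\mathcal E_w]\geq\frac67$.

\medskip\noindent
\emph{Extended cores.} Call $Z\subseteq A_w$ \emph{bad} when $|Z|\leq dN$ and
$\Pr_\beta[\mathcal E_w\mid X\cap Z=\varnothing]\leq\frac12$. Bad sets are
nonempty. If $Z_1,\dots,Z_m$ are bad and pairwise disjoint, consider
\[ W=\frac1m\sum_{j=1}^m\frac{\mathbf 1[X\cap Z_j=\varnothing]}{(1-\beta)^{|Z_j|}} \]
for a $\beta$-random $X$. It has mean $1$ and variance at most
$(1-\beta)^{-dN}/m$. Since $\E[W\mathbf 1_{\mathcal E_w}]\leq\frac12$, we have
$\E|W-1|\geq\frac67-\frac12>\frac13$. Therefore $m\leq9(1-\beta)^{-dN}$. Let
$J_w^+$ be the union of $J_w$ and of a maximal collection of pairwise disjoint
bad sets. Its size is at most a constant $N'$ that depends only on
$n,\alpha,d$. No bad set is disjoint from it, that is,
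\begin{equation}\label{eq:ext}
\Pr\nolimits_\beta[(X\smallsetminus Z)\cup J_w\in\cU_w]>\tfrac12
\qquad\text{whenever }|Z|\leq dN\text{ and }Z\cap J_w^+=\varnothing .
\end{equation}

\noindent
\emph{Decoding.} We claim that $\pi(J_u^+)\cap J_v^+\neq\varnothing$ for every
edge $(u,v)$. Otherwise \eqref{eq:ext} applies to $Z_u=\pi^{-1}(J_v)$ at $u$
and to $Z_v=\pi(J_u)$ at $v$. Draw a $\beta$-random $X\subseteq A_u$. Put each
$b\in A_v\smallsetminus\pi(X)$ into $Y$ independently with probability
$\beta/(1-\beta)^{|\pi^{-1}(b)|}\leq1$. Then $Y$ is $\beta$-random and disjoint
from $\pi(X)$. By \eqref{eq:ext}, with positive probability both
\[
X'=(X\smallsetminus Z_u)\cup J_u\in\cU_u\qquad\text{and}\qquad
Y'=(Y\smallsetminus Z_v)\cup J_v\in\cU_v .
\]
But $\pi(X\smallsetminus Z_u)$ misses $Y\cup J_v$, and $\pi(J_u)=Z_v$ misses
$Y'$. So $\pi(X')\cap Y'=\varnothing$, contrary to \eqref{eq:cross}. This
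proves the claim.

Choosing each $a_w$ uniformly in $J_w^+$ now satisfies every edge with
probability at least $1/N'^2$.
\end{proof}

To reach $\alpha=\frac12$ we use the Rich 2-to-1 Conjecture of Braverman, Khot
and Minzer~\cite{BKM}, in its form with perfect completeness. It asserts
$(\mathrm H_2)$ for the games in which, at each $u\in U$, a random edge
partitions $A_u$ into pairs uniformly at random. We need it only through the
following theorem.

A Boolean \emph{promise template} is a finite set of pairs $(R,R')$ of Boolean
relations with $R\subseteq R'$. Its problem is to distinguish the instances
that are satisfiable with the relations $R$ from those that are unsatisfiable
even with the relations $R'$. A \emph{polymorphism} is a Boolean function that,
applied coordinatewise to tuples of $R$, gives a tuple of $R'$, for each pair.
A \emph{threshold function} tests whether the number of ones reaches a given
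bound. Brakensiek, Guruswami and Sandeep \cite[Theorem~1.1]{BGS} prove that,
under the conjecture, a template containing $(\leq,\leq)$ has an NP-hard
problem unless it has threshold polymorphisms of arbitrarily large arity.

\begin{lemma}\label{lem:rich}
Under the Rich 2-to-1 Conjecture, $\List(n,\frac12)$ is NP-hard for every odd
$n\geq3$.
\end{lemma}
\begin{proof}
Let $n=2r+1$. For $a\in[n]$, let $\mathbf t_a$ be the Boolean tuple indexed by
the $r$-subsets $\Lambda$ of $[n]$ that has a $1$ at $\Lambda$ exactly when
$a\in\Lambda$. Let $R=\{\mathbf t_1,\dots,\mathbf t_n\}$, and let $R'$ consist
of all the nonzero tuples. Consider the template
$\{(\leq,\leq),(\neq,\neq),(R,R')\}$.

A threshold function that preserves $\neq$ is the majority of an odd number $m$
of arguments. Apply it to $m$ tuples of $R$, using each $\mathbf t_a$ at most
$\lceil m/n\rceil$ times. Every coordinate sees at most $r\lceil m/n\rceil$
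ones, which is less than $m/2$ for large $m$. The result is then the zero
tuple. So the problem of this template is NP-hard by~\cite{BGS}.

Take an instance of it, and let $\varphi$ be the 2-CNF formula expressing its
$\leq$ and $\neq$ constraints. For an $R$-constraint $e$, let $\psi_{e,a}$ be
the conjunction of literals saying that the variables of $e$ take the values
$\mathbf t_a$. We form a constraint system whose variables are the
$R$-constraints. Each pair $e,e'$, possibly equal, is constrained by
\[
C_{e,e'}=\{(a,b)\mid\varphi\wedge\psi_{e,a}\wedge\psi_{e',b}\text{ is satisfiable}\},
\]
which is computable in polynomial time. If $\varphi$ is unsatisfiable or some
$C_{e,e'}$ is empty, the input is not a yes-instance. We then output a fixed
no-instance, such as two variables with the $n$ constraints $\{(a,a)\}$.
Clearly a yes-instance gives a satisfiable system.

Conversely, suppose that the system has consistent lists $\Lambda_e$ of size at
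most $r$. Enlarge them to size $r$, and let $v_e$ be the Boolean variable in
position $\Lambda_e$ of $e$. For $a\in\Lambda_e$, $\psi_{e,a}$ implies $v_e$.
So $\varphi\wedge v_e\wedge v_{e'}$ is satisfiable for all $e,e'$. The
solutions of a 2-CNF formula are closed under ternary majority. By induction on
$j\geq3$, any $j$ of the variables $v_e$ are true in a common solution of
$\varphi$: take the majority of three solutions, each for a different subset of
$j-1$ of them. Hence $\varphi\wedge\bigwedge_ev_e$ is satisfiable, and the
instance is satisfiable with the relations $R'$.
\end{proof}

\subsection{The Threshold}

\begin{theorem}\label{thm:hard}
The following hold for transition systems with $2^{k^2}$ labels.
\begin{itemize}
\item[{\rm (1)}] By $(\mathrm H_4)$, $\Gap(k,1.1^k+1)$ is NP-hard for all
sufficiently large $k$. By $(\mathrm H_2)$, so is $\Gap(k,1.15^k+1)$.
\item[{\rm (2)}] Under the Rich 2-to-1 Conjecture with perfect completeness,
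$\Gap(k,\theta(k))$ is NP-hard for every $k\geq3$.
\end{itemize}
\end{theorem}
\begin{proof}
(1) We have $0.27<0.73^4$ and $c_{0.27}>1.102$. Likewise, $0.38<0.62^2$ and
$c_{0.38}>1.158$. Apply Lemmas~\ref{lem:dto1}, \ref{lem:red}
and~\ref{lem:lower} with these values of $\alpha$.

(2) By Example~\ref{ex:small}, $\theta(k)>k$. Apply Lemmas~\ref{lem:rich}
and~\ref{lem:red} with $\alpha=\frac12$ and a large odd $n$.
\end{proof}

Condition \eqref{eq:lts} can be checked in polynomial time, so
Theorem~\ref{thm:alg} solves $\Gap(k,\theta(k)+1)$ in polynomial time. Under
the conjecture, the boundary between polynomial time and NP-hardness is
therefore located exactly.

\begin{remark}\label{rem:one}
For a single label we can show a weaker bound: unless
$\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns a
partition that is at least as precise as $P$ and has at most $\opt(P)^C$
blocks, for any constant $C\geq1$.

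Take a bipartite graph with $n$ vertices, none isolated, and let $b\leq n$ be
the least number of bicliques that cover its edges. For each edge $e=(u,v)$,
create two states and a transition $(e,u)\to(e,v)$. Let $P$ group the states by
vertex. Given a cover, assign each edge to one of its bicliques. For each
biclique, group the sources of its edges, and separately their targets. This
shows that $\opt(P)\leq2b$. Conversely, let $Q$ satisfy \eqref{eq:lts}. For a
block $D\in Q$ with outgoing transitions, the vertices occurring in $D$ and
those occurring in $\post(D)$ form a biclique. These bicliques cover all the
edges. The algorithm would thus give a cover of size at most
$\min((2b)^C,n)\leq2b\,n^{1-1/C}$. However, it is NP-hard to approximate $b$
within a factor $n^{1-\varepsilon}$, for every $\varepsilon>0$~\cite{CHHK}.
\end{remark}

\section{Related and Future Work}

Correctness kernels, and their description for transition systems, are due to
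Giacobazzi and Ranzato~\cite{GR}. Their later work~\cite{GR25} studies when the
analysis of a program coincides with its b.c.a. Other notions of small
abstraction refer to one counterexample or one query. Clarke et
al.~\cite{CGJLV} prove that finding a coarsest refinement that separates
dead-end from bad states is NP-hard. Liang, Tripp and Naik~\cite{LTN} search a
parametric family for minimal abstractions that prove given queries. Gupta,
Popeea and Rybalchenko~\cite{GPR} repartition control states during refinement,
and so also leave the refinement order. To our knowledge, the quantity
$\opt(P)$ and its relation to the kernel have not been studied before.

The counting in Theorem~\ref{thm:size} is the one behind the removal of twin
vertices for clique and biclique covers~\cite{GGHN,FMPS}. Lower bounds in that
area, such as~\cite{CPP}, concern running time and the size of equivalent
instances. Theorem~\ref{thm:rules} concerns the quality of the solution for
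each fixed $k$. In form it is closer to the exponential gaps known for
approximate graph coloring~\cite{KOWZ}, but here the gap is matched by an
algorithm.

Rounding a linear program at one half while avoiding ties is a standard tool
for promise constraint satisfaction~\cite{BG}. Consistent lists appear in the
combinatorial gap theorem of Barto and Kozik~\cite{BK}, where the list size is
fixed and the alphabet is much larger. Our application needs lists that are a
constant fraction of the alphabet. For uniform distributions, Kleitman's
diameter theorem~\cite{Kle} yields a lower bound on $\theta(k)$ with the
smaller base $(1+\sqrt2)/2=1.2071\ldots$. Lemma~\ref{lem:tensor}, which handles
arbitrary weights, is modelled on Maurey's inductive proof of
infimum-convolution inequalities~\cite{Mau}. Lemma~\ref{lem:upper} follows the
random covering method of rate-distortion theory~\cite{Sha}.

Two questions remain open. The first is to prove Theorem~\ref{thm:hard}(2)
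without the Rich 2-to-1 Conjecture. By Lemma~\ref{lem:red}, it would suffice to
show that $\List(n,\frac12)$ is NP-hard for infinitely many $n$. The second is
to find the best guarantee for systems with a single label, where
Theorem~\ref{thm:alg} applies but Remark~\ref{rem:one} is our only lower bound.

\end{document}
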